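\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\g}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{The Continuum Limit of Delta-Nabla Problems\\ with a Length Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limit of delta-nabla control problems, with graphs of prescribed or bounded length, on time scales whose gaps and intervals have length at most $h\to0$. The limit need not be the classical problem: its solutions may jump, and the jumps are resolved on an inner time scale that is itself an unknown. For uniformly regressive Lipschitz systems of linear growth, reachable sets converge at the sharp rate $\sqrt h$, without convexity. For continuous, nonnegative, autonomous Lagrangians that are convex in the velocity, of any growth, the classical value is recovered for all data if and only if the recession function satisfies a weighted Hermite--Hadamard inequality. When this function is finite and continuous, we also characterize when the conflict between the delta and nabla objectives disappears in the limit.
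\end{abstract}

\section{INTRODUCTION}

Time scales allow one to pose a single optimal control problem for continuous, sampled and hybrid time. The theory has a forward version, based on the delta calculus [\citet{B}], [\citet{FT}], [\citet{BT}], and a backward version, based on the nabla calculus [\citet{AT}], [\citet{MT}]. The two were brought together in [\citet{GMT}], where the functionals
\begin{equation}
\label{eq:fun}
\g_\Delta(y)=\int_a^b L_\Delta(t,y^\sigma,y^\Delta)\,\Delta t,
\qquad
\g_\nabla(y)=\int_a^b L_\nabla(t,y^\rho,y^\nabla)\,\nabla t
\end{equation}
are combined in isoperimetric and bi-objective problems. These works give optimality conditions on a fixed time scale. They leave open whether the delta, nabla and continuous problems describe the same process when the time scale is fine.

Often they do not. A chain of length $9$ hanging across a span of $3$ has energy at least $-81/4$, but the minimum of its delta energy on finer and finer grids tends to a number not exceeding $-26$ (Example~\ref{ex:chain}). The integrands of the classical isoperimetric problems grow only linearly. A trajectory can therefore cover a fixed distance in one step, however short, and the delta and nabla integrals give that step different costs.

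In this paper we find the limit problem when the length
\[
\ell(y)=\int_a^b\sqrt{1+|y^\Delta|^2}\,\Delta t
\]
is prescribed or bounded. It is again a delta-nabla problem, posed on an inner time scale over which one also optimizes. Our main results are the following.

\begin{itemize}
\item For uniformly regressive Lipschitz control systems of linear growth, reachable sets converge at the sharp rate $\sqrt h$, where $h$ bounds the gaps and the intervals of the time scale (Section~\ref{sec:sys}).
\item For isoperimetric problems with such integrands, every compact time scale can appear in the limit, even of uniform grids. With equal delta and nabla weights, a length bound, and a smooth elliptic integrand, the sharp rate for the values is $h^{2/3}$ (Section~\ref{sec:iso}).
\item For continuous, nonnegative, autonomous convex Lagrangians of any growth, we identify the limit and characterize when it is classical (Section~\ref{sec:conv}). Suppose, for instance, that the recession function is finite, continuous and even in the velocity. Then equal weights give the classical value for all data exactly when this function is convex along lines. Other weights do so exactly when it is constant along lines.
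\item For such Lagrangians with finite continuous recession function, constancy along lines is also equivalent to the absence of a limiting conflict between the two objectives (Section~\ref{sec:bi}).
\end{itemize}

Several ideas come from earlier work. For bounded controls, Euler approximations of reachable sets have the classical limit, with error $O(h)$ in the convex case [\citet{DF}] and $O(\sqrt h)$ in general [\citet{G}]. We use the same balance of two step sizes as in the latter estimate. Our limit objects extend generalized curves [\citet{Y}] and graph completions [\citet{BR}]. The convergent schemes for impulsive systems in [\citet{CF}] and [\citet{PSS}] discretize a reparametrized problem, which excludes the long steps studied here. That a discrete length functional may take shortcuts is known in geodesic calculus, cf.\ [\citet{RW}]. The closest precedent for the inner time scale is [\citet{MS}], where jumps of rate-independent evolutions are parametrized by compact subsets of $\R$. To our knowledge, neither the limit problem nor the criteria above were known.

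\section{PRELIMINARIES}

For the calculus on time scales we refer to [\citet{BP}]. Fix $a<b$ and $\alpha,\beta\in\R^n$, and put $k_0=|(b-a,\beta-\alpha)|$. A time scale on a compact interval is a closed subset containing both endpoints. Its \emph{gaps} are the components of its complement in the interval. For a point $s$ of the interval, $s^-$ and $s^+$ denote the nearest points of the time scale with $s^-\le s\le s^+$.

\begin{definition}
A time scale $\T$ on $[a,b]$ is \emph{$h$-fine} if its gaps have length at most $h$. It is \emph{$h$-sampled} if, in addition, it contains no interval longer than $h$.
\end{definition}

In particular, an $h$-fine time scale that is finite or nowhere dense is $h$-sampled.

A \emph{trajectory on $\T$} is an absolutely continuous function $y:[a,b]\to\R^n$ that is affine on each gap and satisfies $y(a)=\alpha$, $y(b)=\beta$. Time scale integrals are Lebesgue integrals [\citet{CV}]: one has $\int_a^b g\,\Delta t=\int_a^b g(t^-)\,dt$ and, symmetrically, $\int_a^b g\,\nabla t=\int_a^b g(t^+)\,dt$. Thus
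\[
\g_\Delta(y)=\int_a^b L_\Delta(t^-,y(t^+),y'(t))\,dt,\quad
\g_\nabla(y)=\int_a^b L_\nabla(t^+,y(t^-),y'(t))\,dt .
\]

Let $W=[0,\infty)\times\R^n$, with elements $w=(\tau,\xi)$, and let $E$ be the set of unit vectors of $W$. We call $w$ \emph{vertical} if $\tau=0$. For a function $f(Q,v)$ of a velocity $v$ and other variables $Q$, put
\[
\bar f(Q;\tau,\xi)=\tau f(Q,\xi/\tau)\qquad(\tau>0).
\]
At $\tau=0$ we define $\bar f$ as the limit when $\tau\downarrow0$. This limit will always exist under our hypotheses.

\begin{definition}
An \emph{arc} of length $k>0$ is a pair $\Gamma=(\Ss,\pi)$, where $\Ss$ is a time scale on $[0,k]$ and $(\pi_s)_{s\in[0,k]}$ is a measurable family of probability measures on $E$ that equals a constant Dirac mass on each gap of $\Ss$. Its curve is
\[
z(s)=(t(s),y(s))=(a,\alpha)+\int_0^s\!\int_E e\,d\pi_r(e)\,dr .
\]
The arc is \emph{admissible} if $z(k)=(b,\beta)$. It is a \emph{leaping arc} if $t$ is constant on every gap of $\Ss$, and its gaps are then called \emph{leaps}. It is \emph{classical} if $\Ss=[0,k]$.
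\end{definition}

With $s^\pm$ taken in $\Ss$, we set
\begin{equation}
\label{eq:arcfun}
\begin{split}
\g_\Delta(\Gamma)&=\int_0^k\!\int_E\bar L_\Delta(t(s^-),y(s^+);e)\,d\pi_s(e)\,ds,\\
\g_\nabla(\Gamma)&=\int_0^k\!\int_E\bar L_\nabla(t(s^+),y(s^-);e)\,d\pi_s(e)\,ds .
\end{split}
\end{equation}
These are a delta and a nabla integral over the inner time scale $\Ss$.

A trajectory $y$ on $\T$ defines an admissible arc of length $\ell(y)$. Parametrize its graph by arclength, let $\pi_s$ be the Dirac mass at the unit tangent, and put $\Ss=\{s:t(s)\in\T\}$. By a change of variables, \eqref{eq:arcfun} then agrees with \eqref{eq:fun}.

\begin{lemma}[Compactness]
\label{lem:comp}
Let $\Gamma_j$ be arcs with lengths $k_j\to k>0$. A subsequence converges to an arc $\Gamma$ of length $k$, in the sense that $\Ss_j\to\Ss$ in the Hausdorff metric and $\pi^j\to\pi$ as Young measures. Along it, $z_j\to z$ uniformly, and the integrals
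\begin{equation}
\label{eq:cont}
\int_0^k\!\int_E g(z(s^-),z(s^+),e)\,d\pi_s(e)\,ds
\end{equation}
pass to the limit for every continuous $g$. If the increments of $t_j$ over the gaps of $\Ss_j$ tend uniformly to $0$, then $\Gamma$ is a leaping arc.
\end{lemma}

\begin{proof}
We identify $[0,k_j]$ with $[0,k]$ by a dilation and omit the resulting factors $k_j/k\to1$. By the compactness of the Hausdorff metric and of relaxed controls [\citet{W}, Chapter~IV], we may assume that $\Ss_j\to\Ss$ and that
\[
\iint G(s,e)\,d\pi^j_s\,ds\longrightarrow\iint G(s,e)\,d\pi_s\,ds
\]
for every bounded $G$ that is measurable in $s$ and continuous in $e$. The $z_j$ are equi-Lipschitz, so they converge uniformly.

Write $s_j^\pm$ for the points $s^\pm$ taken in $\Ss_j$. Then $s_j^\pm\to s^\pm$ if $s$ lies in a gap of $\Ss$, or if $s$ is a two-sided accumulation point of $\Ss$. This covers all but countably many $s$. For these $s$, the integrands $g(z_j(s_j^-),z_j(s_j^+),e)$ converge boundedly and uniformly in $e$. This proves the assertion about \eqref{eq:cont}.

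A compact subinterval of a gap of $\Ss$ eventually lies in one gap of $\Ss_j$. Hence $\pi$ is a constant Dirac mass on each gap of $\Ss$. Finally, $t(s^+)-t(s^-)=\lim\,(t_j(s_j^+)-t_j(s_j^-))$ for $s$ in a gap.
\end{proof}

\begin{lemma}[Cells]
\label{lem:cells}
Let $\Ss$ be a time scale on $[0,k]$ and let $\eta>0$. There are points $0=s_0<\dots<s_N=k$ of $\Ss$, with $N\le 2k/\eta+2$, such that every cell $(s_{i-1},s_i)$ longer than $\eta$ is a gap.
\end{lemma}

\begin{proof}
Let $s_i$ be the last point of $\Ss$ in $(s_{i-1},s_{i-1}+\eta]$ if there is one, and the first point of $\Ss$ after $s_{i-1}$ otherwise. Then $s_{i+1}>s_{i-1}+\eta$ whenever $s_i<k$.
\end{proof}

A \emph{polygon} is an admissible arc with finite $\Ss$. We describe it by its edges $w_i=(\tau_i,\xi_i)\in W$, $1\le i\le M$, and we allow zero edges to be inserted. For two polygons with the same number of edges, put $\|w-\tilde w\|=\sum_i|w_i-\tilde w_i|$. To \emph{subdivide} an edge is to add to $\Ss$ a closed subset of its parameter interval. To \emph{fill} an edge or a gap is to add the whole interval.

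\begin{lemma}[Correction of the length]
\label{lem:length}
Let $k>k_0$, and let $w$ be a polygon of length $k'$ with $|k'-k|\le(k-k_0)/2$. There is a polygon $\tilde w$ of length $k$, with the same $\tau_i$, such that $\|w-\tilde w\|\le C|k'-k|$. The constant depends only on $k$ and $k_0$.
\end{lemma}

\begin{proof}
Replace $\xi_i$ by $\theta\xi_i+(1-\theta)\tau_i(\beta-\alpha)/(b-a)$. The length of the resulting polygon is a convex function of $\theta$, equal to $k_0$ at $0$ and to $k'$ at $1$. It therefore equals $k$ for some $\theta$ between $1$ and $(k-k_0)/(k'-k_0)$. For this value, $|\theta-1|\le2|k'-k|/(k-k_0)$ and $\|w-\tilde w\|\le|\theta-1|(k'+k_0)$.
\end{proof}

\begin{lemma}[Placement on a time scale]
\label{lem:place}
Let $w$ be a polygon in which some vertical edges are marked. Insert a zero edge before and after each marked edge, and let $M$ be the total number of edges. Let $\T$ be $h$-sampled, with $4Mh\le b-a$. Then there is a polygon $\tilde w$, with the same $\xi_i$ and with $\|w-\tilde w\|\le16Mh$, whose vertex times are distinct points of $\T$ and whose marked edges each lie over a single gap of $\T$. If no edge is marked, it suffices that $\T$ be $h$-fine.
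\end{lemma}

\begin{proof}
First replace $\tau_i$ by $(1-\varepsilon)\tau_i+4h$, where $\varepsilon=4Mh/(b-a)$. The total change is at most $8Mh$.

A marked edge now lies over an interval of length $4h$. The middle half of this interval is not contained in $\T$, so it meets a gap, and that gap lies inside the interval. Move the two vertex times of the edge to the ends of the gap. Move every other vertex time to a nearest point of $\T$.

Each end of an unmarked edge moves inward by at most $h/2$, so the times remain strictly increasing. No time moves by more than $4h$, so this second change is also at most $8Mh$.
\end{proof}

The polygon $\tilde w$ is the graph of a trajectory on $\T$. The arc of that trajectory is obtained from $\tilde w$ by subdividing unmarked edges only.

\section{MAIN RESULTS}

\subsection{DELTA-NABLA CONTROL SYSTEMS}
\label{sec:sys}

We consider the system
\begin{equation}
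\label{eq:sys}
x(t)=x_a+\int_a^t f_\Delta(r,y^\sigma,x^\sigma,y^\Delta)\,\Delta r
+\int_a^t f_\nabla(r,y^\rho,x^\rho,y^\nabla)\,\nabla r,\quad t\in\T,
\end{equation}
with state $x\in\R^m$. The control is the velocity of the trajectory $y$. We assume that, whenever the $y$-variables are restricted to a bounded set, the following conditions hold with some constant $\Lambda$.

\begin{description}
\item[(H1)] For $f=f_\Delta$ and $f=f_\nabla$, with $Q=(t,y,x)$ and $w,\tilde w\in W$,
\[
|\bar f(Q;w)-\bar f(\tilde Q;\tilde w)|\le\Lambda\big(|Q-\tilde Q|\,|w|+|w-\tilde w|\big).
\]
\item[(H2)] For $z=(t,y)$ and $z_*=(t_*,y_*)$ with $t\le t_*$, the map
\[
x\longmapsto x-\bar f_\Delta(t,y_*,x;z_*-z)
\]
is a bijection of $\R^m$ with $\Lambda$-Lipschitz inverse.
\end{description}

Condition (H1) implies the linear growth bound $|\bar f(Q;w)|\le\Lambda|w|$. It holds, for example, for $f=A_0+A_1v+A_2\sqrt{1+|v|^2}$ with bounded Lipschitz coefficients $A_i(Q)$. Condition (H2) is a uniform regressivity condition. It is automatic if $f_\Delta$ does not depend on $x$, and so in particular when $x(b)$ is a vector of linear combinations of functionals \eqref{eq:fun}.

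By (H2), the equation for one step,
\[
x_*=x+\bar f_\Delta(t,y_*,x_*;z_*-z)+\bar f_\nabla(t_*,y,x;z_*-z),
\]
has a unique solution $x_*=P(z,z_*,x)$. By (H1) and (H2), $P$ is Lipschitz, and $P(z,z,x)=x$. Hence
\[
\phi(z,z_*,x;w)=\bar f_\Delta(t,y_*,P(z,z_*,x);w)+\bar f_\nabla(t_*,y,x;w)
\]
satisfies an inequality of the form (H1), with $Q=(z,z_*,x)$. We define the state of an admissible arc $\Gamma$ by
\begin{equation}
\label{eq:state}
x(s)=x_a+\int_0^s\!\int_E\phi\big(z(r^-),z(r^+),x(r^-);e\big)\,d\pi_r(e)\,dr ,
\end{equation}
and we write $X(\Gamma)=x(k)$. Since $r^-\le r$, Picard iteration gives a unique solution.

Across a gap, both \eqref{eq:sys} and \eqref{eq:state} say that $x_*=P(z,z_*,x)$. It follows that, for the arc of a trajectory, \eqref{eq:state} is \eqref{eq:sys} written in arclength. Thus \eqref{eq:sys} has a unique solution, and $x(b)=X(\Gamma)$.

Let $\RR_\T(k)$ be the set of final states of \eqref{eq:sys} for trajectories on $\T$ with $\ell(y)=k$. Let $\RR(k)$ and $\RR^0(k)$ be the sets of values $X(\Gamma)$ for admissible arcs of length $k$ that are, respectively, leaping and classical. Let $B$ be the closed unit ball of $\R^m$.

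\begin{theorem}[The continuum limit of a delta-nabla control system]
\label{thm:main}
Assume (H1) and (H2), and let $k>k_0$. Then $\RR(k)$ is compact. There are $C,h_0>0$ such that, for $0<h\le h_0$ and every $h$-fine time scale $\T$,
\begin{equation}
\label{eq:sandwich}
\RR^0(k)\subset\RR_\T(k)+C\sqrt h\,B,\qquad
\RR_\T(k)\subset\RR(k)+C\sqrt h\,B .
\end{equation}
If $\T$ is $h$-sampled, then the Hausdorff distance satisfies
\begin{equation}
\label{eq:rate}
d_H\big(\RR_\T(k),\RR(k)\big)\le C\sqrt h .
\end{equation}
The same statements hold with length at most $k$ in place of length $k$.
\end{theorem}

\begin{proof}
All arcs below have length at most $2k$. Their curves and states are therefore Lipschitz with a common constant. Constants $C$ do not depend on the arcs or on $\T$.

\emph{Step 1: compactness.} Let admissible arcs $\Gamma_j$ converge to $\Gamma$. A subsequence of their states converges uniformly. The argument for \eqref{eq:cont} allows passage to the limit in \eqref{eq:state}, so by uniqueness the limit is the state of $\Gamma$. Hence $X(\Gamma_j)\to X(\Gamma)$, and $\RR(k)$ is compact by Lemma~\ref{lem:comp}.

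\emph{Step 2: moving a polygon.} Corresponding vertices of two polygons are at distance at most $\|w-\tilde w\|$. The distances $\delta_i$ between their states at the vertices therefore satisfy
\[
\delta_i\le(1+C|w_i|)\delta_{i-1}+C|w_i|\,\|w-\tilde w\|+C|w_i-\tilde w_i| .
\]
The discrete Gronwall inequality gives
\begin{equation}
\label{eq:move}
|X(w)-X(\tilde w)|\le C\|w-\tilde w\| .
\end{equation}

\emph{Step 3: comparing two arcs.} Let $\Gamma$ and $\tilde\Gamma$ be admissible arcs of the same length. Take a partition of the parameter interval by points $s_i\in\Ss\cap\tilde\Ss$ with $z(s_i)=\tilde z(s_i)$, and put
\[
\lambda_i=s_i-s_{i-1},\qquad
\phi_i(e)=\phi\big(z(s_{i-1}),z(s_{i-1}),x(s_{i-1});e\big).
\]
Suppose that, for the indices $i$ in a set $J$,
\begin{equation}
\label{eq:match}
\int_{s_{i-1}}^{s_i}\!\int_E\phi_i\,d\pi_s\,ds
=\int_{s_{i-1}}^{s_i}\!\int_E\phi_i\,d\tilde\pi_s\,ds ,
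\end{equation}
and that each remaining cell is a gap of both arcs. Put $\delta_i=|x(s_i)-\tilde x(s_i)|$.

For $r$ in a cell, the points $r^\pm$ belong to the closed cell. Hence the integrand of \eqref{eq:state} differs from $\phi_i$ by at most $C\lambda_i$ for $\Gamma$, and by at most $C(\lambda_i+\delta_{i-1})$ for $\tilde\Gamma$. This gives
\[
\delta_i\le(1+C\lambda_i)\delta_{i-1}+C\lambda_i^2\qquad(i\in J).
\]
On a common gap the same inequality holds without the last term. Therefore
\begin{equation}
\label{eq:compare}
|X(\Gamma)-X(\tilde\Gamma)|\le C\sum_{i\in J}\lambda_i^2 .
\end{equation}
In particular, subdividing some edges of a polygon changes $X$ by at most $C$ times the sum of their squared lengths.

\emph{Step 4: reduction to a polygon.} Let $\Gamma$ be admissible and let $0<\eta\le1$. Take the cells of Lemma~\ref{lem:cells}. Keep each cell longer than $\eta$ as one edge, and call such edges \emph{long}.

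On any other cell, Carath\'eodory's theorem expresses the mean value of $(e,\phi_i(e))$ as a convex combination
\[
\sum_{l=1}^{n+m+2}c_l\,(e_l,\phi_i(e_l)),\qquad e_l\in E .
\]
Replace the arc on this cell by the edges $\lambda_ic_le_l$. The length and the increment of $z$ are preserved, and \eqref{eq:match} holds.

We obtain a polygon $w$ of the same length as $\Gamma$, with at most $C/\eta$ edges. Its long edges are gaps of $\Gamma$, and its other edges have length at most $\eta$. By \eqref{eq:compare}, $|X(w)-X(\Gamma)|\le C\eta$.

\emph{Step 5: the two approximations.} Take $\eta=\sqrt h$, with $h$ small.

Suppose first that $\Gamma$ is a leaping arc of length $k$. Mark the long edges of $w$, which are vertical. If $\Gamma$ is classical, there are none. Apply Lemma~\ref{lem:place} and then Lemma~\ref{lem:length}. We get a polygon $\tilde w$ of length $k$ with $\|w-\tilde w\|\le Ch/\eta$. Subdividing its unmarked edges gives the arc $\tilde\Gamma$ of a trajectory on $\T$.

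Suppose instead that $\Gamma$ comes from a trajectory of length $k$ on an $h$-fine time scale. There are at most $k/\eta$ long edges $(\tau,\xi)$, and each has $\tau\le h$. Insert a zero edge after each, and replace the pair by $(0,\xi)$, $(\tau,0)$. Mark the first edge of the new pair. Lemma~\ref{lem:length} keeps vertical edges vertical, and again gives a polygon $\tilde w$ of length $k$ with $\|w-\tilde w\|\le Ch/\eta$. Filling its unmarked edges gives a leaping arc $\tilde\Gamma$.

In both cases
\[
\sum_{i\text{ unmarked}}|\tilde w_i|^2\le2k\eta+2\|w-\tilde w\|^2 .
\]
By \eqref{eq:move} and \eqref{eq:compare},
\[
|X(\Gamma)-X(\tilde\Gamma)|\le C(\eta+h/\eta)=2C\sqrt h .
\]
This proves \eqref{eq:sandwich} and \eqref{eq:rate}. For length at most $k$, apply Lemma~\ref{lem:length} only when the new length exceeds $k$.
\end{proof}

\begin{example}[The rate is sharp]
Take $n=1$, $[a,b]=[0,1]$, $\alpha=0$, $\beta=1$, $k=2$, and $x(b)=\g_\Delta(y)$ with $L_\Delta=yv+y^2$. The classical arc that stays at $y=0$ until $t=1$ and then rises vertically has value $1/2$.

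On the uniform grid of step $h$, put $y_i=y(ih)$ and $\xi_i=y_i-y_{i-1}$. Then $\sum y_i\xi_i=\frac12+\frac12\sum\xi_i^2$, and so
\[
\g_\Delta(y)=\frac12+\sum_i\Big(\frac{\xi_i^2}{2}+hy_i^2\Big)
\ge\frac12+\sqrt{2h}\sum_iy_i\xi_i\ge\frac12+\sqrt{h/2}.
\]
\end{example}

\subsection{ISOPERIMETRIC PROBLEMS OF LINEAR GROWTH}
\label{sec:iso}

Let $\g$ and $\mathcal K$ be linear combinations, with arbitrary real weights, of delta and nabla integrals whose integrands satisfy (H1). The functional $\mathcal K$ may be vector valued.

\begin{corollary}[The limit isoperimetric problem]
\label{cor:iso}
Let $k>k_0$, and let $\T_j$ be $h_j$-sampled with $h_j\to0$.
\begin{enumerate}
\item[(a)] The infimum of $\g$ on $\T_j$ subject to $\ell(y)=k$ converges, with error $O(\sqrt{h_j})$, to the minimum of $\g$ over admissible leaping arcs of length $k$.
\item[(b)] Suppose some admissible leaping arc of length at most $k$ satisfies $\mathcal K=c$. Let $\varepsilon_j\to0$ and $\varepsilon_j/\sqrt{h_j}\to\infty$. Then the infimum of $\g$ on $\T_j$ subject to $\ell(y)\le k$ and $|\mathcal K(y)-c|\le\varepsilon_j$ converges to the minimum of $\g$ over all such arcs.
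\end{enumerate}
In both cases, feasible trajectories whose costs exceed the infima by $o(1)$ have a subsequence converging to a minimizing arc.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $x(b)=(\g,\mathcal K)$. Estimate \eqref{eq:rate} gives (a) and the upper bound in (b). The lower bound and the last assertion follow from Lemma~\ref{lem:comp} and the continuity of $X$.
\end{proof}

\begin{example}[The hanging chain]
\label{ex:chain}
Let $L_\Delta=L_\nabla=y\sqrt{1+v^2}$, $[a,b]=[0,3]$, $\alpha=\beta=0$ and $k=9$. Since $y$ is affine on gaps, every admissible arc of length $9$ satisfies
\begin{equation}
\label{eq:chain}
\tfrac12(\g_\Delta+\g_\nabla)=\int_0^9y(s)\,ds\ge-\int_0^9\min(s,9-s)\,ds=-\tfrac{81}{4}.
\end{equation}
In particular, the classical minimum is at least $-81/4$.

Consider the arc that leaps from $(0,0)$ to $(0,-4)$ and then follows the filled segment to $(3,0)$. Its length is $4+5=9$, and $\g_\Delta=-16-10=-26$. So the delta minima converge to a number at most $-26$. By reflection, the nabla minima do too.

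On the other hand, the identity in \eqref{eq:chain} and the first inclusion in \eqref{eq:sandwich} show that the minima of $\frac12(\g_\Delta+\g_\nabla)$ converge to the classical value.
\end{example}

The next example shows that arbitrary inner time scales are needed, even for limits of uniform grids.

\begin{example}[Every time scale occurs]
Let $\mathbb P$ be any time scale on $[0,1]$, and put $d(y)=\operatorname{dist}(y,\mathbb P)$. Take $[a,b]=[0,1]$, $\alpha=0$, $\beta=1$, $k=2$, and $\g=\g_\Delta+\g_\nabla$ with
\[
L_\Delta=yv+y^2+2d(y)|v|,\qquad L_\nabla=2d(y)|v| .
\]
An admissible leaping arc with leaps from $p_i$ to $q_i$ satisfies
\begin{multline*}
\g\ge\frac12+\int_0^2y^2t'\,ds+4\int_\Ss d(y)|y'|\,ds\\
+\sum_i\Big(\frac{(q_i-p_i)^2}{2}+2\big(d(p_i)+d(q_i)\big)|q_i-p_i|\Big).
\end{multline*}
Since $d$ is $1$-Lipschitz,
\[
2\Big|\int_p^qd(r)\,dr\Big|\le\frac{(q-p)^2}{2}+\big(d(p)+d(q)\big)|q-p| .
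\]
Hence $\g\ge\frac12+2\int_0^1d(r)\,dr$. Equality requires that $y^2t'=0$ a.e., that $d(y)y'=0$ a.e.\ on $\Ss$, and that every leap join the two ends of a gap of $\mathbb P$.

In that case $t=1$ at the last zero of $y$. As the length is $2$, the curve consists of the segments from $(0,0)$ to $(1,0)$ and from $(1,0)$ to $(1,1)$, traversed at unit speed. The other two conditions then give
\[
\Ss=[0,1]\cup(1+\mathbb P).
\]
This arc does give equality, so it is the unique minimizer. By Corollary~\ref{cor:iso}, minimizers on uniform grids converge to it.
\end{example}

Equal weights give a better rate when the integrand is smooth and elliptic.

\begin{theorem}[Equal weights]
\label{thm:bal}
Let $L_\Delta=L_\nabla=L$ and $\g=\frac12(\g_\Delta+\g_\nabla)$. Suppose that $\bar L$ is differentiable in $z=(t,y)$, that $\bar L$ and $\partial_z\bar L$ satisfy the inequality in (H1), and that $\bar L(z;w)-c|w|$ is convex in $w\in W$ for some $c>0$. Let $k>k_0$.

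Then, for small $h$ and every $h$-sampled $\T$, the infimum of $\g$ on $\T$ subject to $\ell(y)\le k$ differs by at most $Ch^{2/3}$ from its minimum over admissible leaping arcs of length at most $k$.
\end{theorem}

\begin{proof}
Consider a gap with increment $w$. Its two evaluation points in \eqref{eq:arcfun} are symmetric about the midpoint of the corresponding segment. By Taylor's formula, filling the gap changes $\g$ by at most $C|w|^3$. Consequently, subdividing an edge $w$ also changes $\g$ by at most $C|w|^3$.

Let $(p,q)$ be a cell of an admissible arc, of length $\lambda\le\eta$. Fill its gaps, with an error of at most $C\lambda^3$. We compare the result with its chord. Put
\[
u=\frac{z(q)-z(p)}{\lambda},\qquad \zeta(s)=z(p)+(s-p)u,
\]
\[
I=\int_p^q\!\int_E|e-u|^2\,d\pi_s\,ds=\lambda(1-|u|^2).
\]
Jensen's inequality gives
\[
\int_p^q\!\int_E\big(\bar L(z(p);e)-\bar L(z(p);u)\big)\,d\pi_s\,ds\ge c\lambda(1-|u|)\ge\frac c2I .
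\]
The integrand here differs from $\bar L(z(s);e)-\bar L(\zeta(s);u)$ by at most $C\lambda|e-u|+C|z(s)-\zeta(s)|$. Also $|z-\zeta|\le\sqrt{\lambda I}$. Hence the cost of the filled cell minus the cost of its filled chord is at least
\[
\frac c2I-C\lambda^{3/2}I^{1/2}\ge-C'\lambda^3 .
\]

Now replace every cell of Lemma~\ref{lem:cells} by its chord. We get a polygon with at most $C/\eta$ edges and no greater length, whose cost exceeds that of the arc by at most $C\eta^2$. Use this polygon in Step~5 of the proof of Theorem~\ref{thm:main}, with $\eta=h^{1/3}$. The subdivision error is at most $C(\eta^2+\|w-\tilde w\|^3)$. In either direction, the cost therefore increases by at most $C(\eta^2+h/\eta)=2Ch^{2/3}$.
\end{proof}

\begin{example}[The exponent $2/3$ is sharp]
Put $g(y)=1+y^2$ and
\[
L=\sqrt{g(y)^2+\min(y,0)^2}\,\sqrt{1+v^2}+y .
\]
The hypotheses of Theorem~\ref{thm:bal} hold. Take $[a,b]=[0,\frac12\log2]$, $\alpha=1$, $\beta=-1$ and $k=3$. By the Cauchy--Schwarz inequality,
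\[
\bar L(y;\tau,\xi)\ge g(y)|\xi|+\tau\max(y,0).
\]
Equality holds along the classical arc that descends vertically to $y=0$ and then follows $t=\frac12\log(1+y^2)$. This arc has length less than $3$ and cost $\int_{-1}^1g=8/3$.

For a trajectory on a uniform grid of step $h$, let $N$ be the number of steps with an endpoint value at least $1/2$. The absolute values of their increments sum to at least $1/2$. On a step with increment $\xi$, the trapezoidal rule overestimates the integral of $g$ by $|\xi|^3/6$. Hence
\[
\g(y)\ge\frac83+\frac1{48N^2}+\frac{Nh}{4}\ge\frac83+\frac{h^{2/3}}{5}.
\]
\end{example}

\subsection{CONVEX PROBLEMS OF ARBITRARY GROWTH}
\label{sec:conv}

We now drop (H1). By a \emph{convex Lagrangian} we mean a continuous function $L:\R^n\times\R^n\to[0,\infty)$ of $(y,v)$ that is convex in $v$. No growth condition is imposed. The function $\bar L(y;\tau,\xi)-\tau L(y,0)$ is nonincreasing in $\tau$. Hence the \emph{recession function}
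\[
L^\infty(y,\xi)=\bar L(y;0,\xi)\in[0,\infty]
\]
is well defined, and
\begin{equation}
\label{eq:mono}
\bar L(y;\tau+\delta,\xi)\le\bar L(y;\tau,\xi)+\delta L(y,0)\qquad(\tau,\delta\ge0).
\end{equation}

As $\delta\downarrow0$, the functions $\bar L(y;\tau+\delta,\xi)-\delta L(y,0)$ increase to $\bar L$. They are continuous, and convex in $(\tau,\xi)$. Thus Jensen's inequality applies to $\bar L(y;\cdot)$. Moreover, by \eqref{eq:cont} and monotone convergence, \emph{the functionals \eqref{eq:arcfun} are lower semicontinuous} under convergence of arcs.

For $\gamma\in[0,1]$, put $\g_\gamma=\gamma\g_\Delta+(1-\gamma)\g_\nabla$, with the convention $0\cdot\infty=0$. Let $V^\gamma_\T(k)$ be the infimum of $\g_\gamma$ over trajectories on $\T$ with $\ell(y)\le k$. Let $V^\gamma(k)$ be its minimum over admissible leaping arcs of length at most $k$. For $k\ge k_0$, this minimum is finite and exists by Lemma~\ref{lem:comp}.

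The next lemma uses a change of time, a device familiar from the study of the Lavrentiev phenomenon for autonomous problems [\citet{AS}].

\begin{lemma}
\label{lem:simple}
Let $L_\Delta,L_\nabla$ be convex Lagrangians, let $\Gamma$ be an admissible leaping arc of length $k$, and let $\varepsilon>0$. There is an admissible leaping arc $\tilde\Gamma$ of length at most $k$, made of finitely many leaps and finitely many filled nonvertical segments, such that
\[
\g_\Delta(\tilde\Gamma)\le\g_\Delta(\Gamma)+\varepsilon,\qquad
\g_\nabla(\tilde\Gamma)\le\g_\nabla(\Gamma)+\varepsilon .
\]
If $\Gamma$ is classical, then $\tilde\Gamma$ is the graph of a piecewise affine function.
\end{lemma}

\begin{proof}
Write $z'=(\tau,\xi)$, so that $|z'|\le1$. Let $L$ denote either Lagrangian. By Jensen's inequality, the inner integrals in \eqref{eq:arcfun} are at least $\bar L(y(s^\pm);z'(s))$.

Let $D$ be $[0,k]$ with the finitely many gaps longer than $\eta$ removed. The mean of $\tau$ on $D$ is $c=(b-a)/|D|$, which lies in $[(b-a)/k,1]$. For $0<\theta<1$, keep $y$ unchanged and replace $\tau$ on $D$ by
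\[
\tau_\theta=(1-\theta)\tau+\theta c .
\]
The total time is unchanged. Moreover,
\[
\int_D(\tau_\theta^2+|\xi|^2)\,ds\le\int_D(\tau^2+|\xi|^2)\,ds\le|D| .
\]
By the Cauchy--Schwarz inequality, the new curve has length at most $k$.

Where $\tau\le c$, we have $0\le\tau_\theta-\tau\le\theta$, and \eqref{eq:mono} applies. Where $\tau>c$, both $\tau$ and $\tau_\theta$ lie in $[(b-a)/k,1]$, and $\bar L$ is uniformly continuous on the relevant compact set. Hence
\[
\bar L(y(s^\pm);\tau_\theta,\xi)\le\bar L(y(s^\pm);\tau,\xi)+\omega(\theta)\quad\text{a.e.\ on }D,
\]
where $\omega$ does not depend on $\eta$ and $\omega(\theta)\to0$ as $\theta\to0$. Fix $\theta$ with $k\omega(\theta)<\varepsilon/3$.

On $D$ we now have $\tau_\theta\ge\theta(b-a)/k$ and $|y(s^\pm)-y(s)|\le\eta$. By uniform continuity, for small $\eta$ we may replace $y(s^\pm)$ by $y(s)$ on $D$, with a total error below $\varepsilon/3$. The curve then consists of finitely many leaps and finitely many filled Lipschitz graphs.

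Finally, inscribe fine polygons in these graphs. The length does not increase. The slopes converge boundedly and almost everywhere, so the costs converge.
\end{proof}

\begin{theorem}[The continuum limit without growth conditions]
\label{thm:gamma}
Let $L_\Delta,L_\nabla$ be convex Lagrangians, and let $\T_j$ be $h_j$-sampled with $h_j\to0$.
\begin{enumerate}
\item[(a)] Trajectories $y_j$ on $\T_j$ of bounded length have a subsequence converging to an admissible leaping arc $\Gamma$. Along it,
\[
\g_\Delta(\Gamma)\le\liminf\g_\Delta(y_j),\qquad\g_\nabla(\Gamma)\le\liminf\g_\nabla(y_j).
\]
\item[(b)] For every admissible leaping arc $\Gamma$ of length $k$, there are trajectories $y_j$ on $\T_j$ with $\limsup\ell(y_j)\le k$ and
\[
\limsup\g_\Delta(y_j)\le\g_\Delta(\Gamma),\qquad\limsup\g_\nabla(y_j)\le\g_\nabla(\Gamma).
\]
\end{enumerate}
Consequently, for each $\gamma\in[0,1]$, $V^\gamma_{\T_j}(k)\to V^\gamma(k)$ for all but countably many $k>k_0$.
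\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:comp} and lower semicontinuity. It only requires $\T_j$ to be $h_j$-fine.

For (b), take $\tilde\Gamma$ from Lemma~\ref{lem:simple}. Mark its leaps and apply Lemma~\ref{lem:place} to the underlying polygon. The number of edges is fixed, so the lengths converge, and so do the delta and nabla costs of each nonvertical segment. The inserted zero edges become horizontal and cost $O(h_j)$. By \eqref{eq:mono}, each marked edge costs at most $O(h_j)$ more than the leap it replaces. A diagonal argument as $\varepsilon\to0$ proves (b).

It follows that
\[
V^\gamma(k)\le\liminf V^\gamma_{\T_j}(k)\le\limsup V^\gamma_{\T_j}(k)\le V^\gamma(k')
\qquad(k_0\le k'<k).
\]
The monotone function $V^\gamma$ has at most countably many discontinuities.
\end{proof}

We can now say exactly when the limit is the classical problem, whose value is $V^\gamma_{[a,b]}(k)$. If $L_\Delta=L_\nabla$, this value does not depend on $\gamma$.

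\begin{theorem}[Necessary and sufficient condition for a classical limit]
\label{thm:HH}
Let $L_\Delta=L_\nabla=L$ be a convex Lagrangian and let $\gamma\in[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $a<b$, $\alpha$, $\beta$ and $k>k_0$, and all $h_j$-fine time scales with $h_j\to0$, one has $V^\gamma_{\T_j}(k)\to V^\gamma_{[a,b]}(k)$.
\item[(ii)] The same holds for uniform grids.
\item[(iii)] For all $p,\xi\in\R^n$,
\begin{equation}
\label{eq:HH}
\int_0^1L^\infty(p+s\xi,\xi)\,ds\le\gamma L^\infty(p+\xi,\xi)+(1-\gamma)L^\infty(p,\xi).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iii). By Lemma~\ref{lem:simple}, $V^\gamma_{[a,b]}(k)$ is the infimum over piecewise affine trajectories of length at most $k$. It is also the infimum over admissible classical arcs of length at most $k$.

Restrict a piecewise affine trajectory to $\T_j$ and interpolate affinely on the gaps. The length does not increase. The derivative stays bounded and changes only on gaps that contain a corner, so the costs converge. Thus $\limsup V^\gamma_{\T_j}(k)\le V^\gamma_{[a,b]}(k)$.

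Conversely, compactness and lower semicontinuity give an admissible leaping arc $\Gamma$ of length at most $k$ with $\g_\gamma(\Gamma)\le\liminf V^\gamma_{\T_j}(k)$. The right side of \eqref{eq:HH} is the cost of a leap from $p$ to $p+\xi$, and the left side is the cost of the filled segment. Filling all gaps of $\Gamma$ therefore gives a classical arc of no greater cost. This proves (i), which clearly implies (ii).

Assume (ii). We may suppose that $\xi\ne0$ and that the right side $A$ of \eqref{eq:HH} is finite. Choose
\begin{equation}
\label{eq:short}
[a,b]=[0,T],\qquad\alpha=p,\qquad\beta=p+\xi,\qquad k=|\xi|+T .
\end{equation}
On a uniform grid, consider the trajectory that reaches $\beta$ in the first step and stays there. It has length at most $k$, and by \eqref{eq:mono} it satisfies
\begin{equation}
\label{eq:onestep}
\g_\Delta\le L^\infty(p+\xi,\xi)+CT,\qquad\g_\nabla\le L^\infty(p,\xi)+CT ,
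\end{equation}
with $C$ independent of $T$ and of the grid. Hence (ii) gives $V^\gamma_{[0,T]}(k)\le A+CT$.

Take almost minimizing classical trajectories and let $T\to0$. By Lemma~\ref{lem:comp}, a subsequence converges to a classical arc of length $|\xi|$ from $(0,p)$ to $(0,p+\xi)$. Its length equals the distance between its endpoints, so it is the straight segment. By lower semicontinuity its cost is at most $A$, which is \eqref{eq:HH}.
\end{proof}

For superlinear Lagrangians, \eqref{eq:HH} holds trivially. For finite continuous recession functions it can be made explicit. Write
\[
\varphi_{p,\xi}(s)=L^\infty(p+s\xi,\xi),\qquad s\in\R .
\]

\begin{corollary}
\label{cor:class}
Suppose in addition that $L^\infty$ is finite and continuous. Then the conditions of Theorem~\ref{thm:HH} hold if and only if all the functions $\varphi_{p,\xi}$ are
\begin{enumerate}
\item[(a)] nondecreasing, when $\gamma=1$;
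\item[(b)] nonincreasing, when $\gamma=0$;
\item[(c)] convex, when $\gamma=1/2$;
\item[(d)] constant, when $\gamma\ne1/2$ and $L^\infty$ is even in its second variable.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency is immediate. In case (c) it is the Hermite--Hadamard inequality.

Conversely, by homogeneity, \eqref{eq:HH} says that each $\varphi=\varphi_{p,\xi}$ satisfies
\[
\frac1r\int_s^{s+r}\varphi\le\gamma\varphi(s+r)+(1-\gamma)\varphi(s)\qquad(s\in\R,\ r>0).
\]
This is preserved by mollification with a nonnegative kernel. For smooth $\varphi$, expansion in $r$ gives $(\gamma-\frac12)\varphi'\ge0$, and it gives $\varphi''\ge0$ if $\gamma=1/2$. Monotonicity and convexity pass to the limit. In case (d), $\varphi_{p,-\xi}(s)=\varphi_{p,\xi}(-s)$, so $\varphi$ is both nondecreasing and nonincreasing.
\end{proof}

\begin{example}[Fermat's principle]
Let $L=N(y)\sqrt{1+|v|^2}$, with $N$ continuous, positive and nonconstant. Neither the delta nor the nabla problem has the classical limit for all data. The delta-nabla problem has it if and only if $\gamma=1/2$ and $N$ is convex.
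\end{example}

\subsection{DELTA-NABLA BI-OBJECTIVE PROBLEMS}
\label{sec:bi}

We finish with the problem of minimizing $(\g_\Delta,\g_\nabla)$ in the Pareto sense. Under the bound $\ell(y)\le k$, the Pareto optimal values on $\T$ are the minimal elements of
\[
\mathcal D_\T(k)=\big\{(\g_\Delta(y),\g_\nabla(y)):\ell(y)\le k\big\}+[0,\infty)^2 .
\]
Define $\mathcal D(k)$ in the same way, using admissible leaping arcs.

\begin{corollary}
If $L_\Delta,L_\nabla$ satisfy (H1) and $k>k_0$, then
\[
d_H(\mathcal D_\T(k),\mathcal D(k))\le C\sqrt h
\]
for small $h$ and every $h$-sampled $\T$. If both Lagrangians are bounded below by $c|v|-c'$ with $c>0$, the length bound may be omitted.
\end{corollary}

\begin{proof}
The estimate follows from Theorem~\ref{thm:main}. Under the additional assumption, both costs of an admissible arc of length $k$ are at least $ck-(c+c')(b-a)$. The costs of the affine trajectory are bounded independently of $\T$. It therefore dominates all sufficiently long arcs, and the sets do not depend on $k$ once $k$ is large.
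\end{proof}

When $L_\Delta=L_\nabla$, the two objectives coincide in continuous time. Their conflict on $\T$ is measured by
\[
\kappa_\T(k)=\inf_{\ell(y)\le k}\max\big\{\g_\Delta(y)-V^1_\T(k),\ \g_\nabla(y)-V^0_\T(k)\big\}.
\]
This number is small exactly when one trajectory is nearly optimal for both.

\begin{theorem}[Persistence of the conflict]
Let $L_\Delta=L_\nabla=L$ be a convex Lagrangian with $L^\infty$ finite and continuous. If every $\varphi_{p,\xi}$ is constant, then $\kappa_{\T_j}(k)\to0$ for all data with $k>k_0$ and all $h_j$-fine time scales with $h_j\to0$. Otherwise there are data for which $\kappa_{\T_j}(k)\not\to0$ on uniform grids.
\end{theorem}

\begin{proof}
If every $\varphi_{p,\xi}$ is constant, then \eqref{eq:HH} holds for every $\gamma$. By Theorem~\ref{thm:HH},
\[
0\le\kappa_{\T_j}(k)\le2V^{1/2}_{\T_j}(k)-V^0_{\T_j}(k)-V^1_{\T_j}(k)\longrightarrow0 .
\]

Suppose that some $\varphi=\varphi_{p,\xi}$ has $\varphi(s_1)\ne\varphi(s_2)$ with $s_1<s_2$. Let $r_2$ be the first point after $s_1$ where $\varphi=\varphi(s_2)$, and let $r_1$ be the last point before $r_2$ where $\varphi=\varphi(s_1)$. On $(r_1,r_2)$, the function $\varphi$ lies strictly between these two values. After changing $p$ and rescaling $\xi$, we may take $r_1=0$ and $r_2=1$. We treat the case
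\[
\varphi(0)<\varphi(s)<\varphi(1)\qquad(0<s<1).
\]
In the opposite case, delta and nabla exchange roles.

Take the data \eqref{eq:short} and uniform grids. By \eqref{eq:onestep}, $V^0_{\T_j}(k)\le\varphi(0)+CT$. The affine trajectory and \eqref{eq:mono} give
\[
\limsup V^1_{\T_j}(k)\le\int_0^1\varphi+CT .
\]
Assume that $\kappa_{\T_j}(k)\to0$ for every $T>0$. A diagonal choice gives trajectories, with $T\to0$, such that
\[
\limsup\g_\nabla\le\varphi(0),\qquad\limsup\g_\Delta\le\int_0^1\varphi .
\]
By Lemma~\ref{lem:comp}, a subsequence converges to the segment from $(0,p)$ to $(0,p+\xi)$, with some inner time scale. Rescale it to a time scale $\Ss$ on $[0,1]$. Lower semicontinuity gives
\[
\int_0^1\varphi(s^-)\,ds\le\varphi(0),\qquad
\int_0^1\varphi(s^+)\,ds\le\int_0^1\varphi<\varphi(1).
\]
The first inequality forces $\Ss=\{0,1\}$. But then $\int_0^1\varphi(s^+)\,ds=\varphi(1)$, a contradiction.
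\end{proof}

\begin{example}
For $n=1$, the conflict disappears for all data exactly when $L^\infty$ does not depend on $y$. In higher dimensions there are other cases. For
\[
L=\sqrt{1+|v|^2+(y_1v_2-y_2v_1)^2},\qquad y,v\in\R^2,
\]
the recession function depends on $y$, but every $\varphi_{p,\xi}$ is constant. Thus all weights $\gamma\in[0,1]$ give the classical limit, and the conflict disappears.
\end{example}

\end{document}
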